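# Finite Axioms for Induction That Can Be Eliminated in Polynomial Time

Claude

*Autonomous unpublished manuscript*

An induction scheme can be replaced by finitely many first-order axioms if new sorts and symbols are allowed. The reflective encoding of Schoisswohl and Kovács does this conservatively for Peano Arithmetic, but its new symbols express properties of numbers that arithmetic cannot express.

We construct finite extensions whose new symbols can be removed in polynomial time. Let $T$ be a recursively enumerable theory in a finite signature, and suppose $T$ proves that some sort has two elements. Then $T$ has a finite conservative extension, with two new sorts, in which every formula whose free variables have old sorts is equivalent to a formula of the old language, computable in polynomial time. If the axioms of $T$ of length at most $n$ can be listed in time polynomial in $n$, the same extension admits polynomial-time translations, in both directions, of Hilbert-style proofs of old sentences. We obtain both properties for Peano Arithmetic, and the resulting finite theory proves induction for every formula of its own language.

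## 1 Introduction

A first-order prover reads finitely many axioms, whereas induction is an infinite scheme. Schoisswohl and Kovács [15] bridge this gap by adding sorts for syntax and a satisfaction predicate. Their main theorem states that the resulting finite theory $\ddot{\mathbf Q}$ is a conservative extension of Peano Arithmetic **PA**.

Conservativeness only says which old sentences are provable. It limits neither what the new language can express nor how proof lengths change. In the reflective model over the standard numbers, for instance, quantifying over formulas amounts to quantifying over arithmetical sets. Through partial satisfaction classes this defines arithmetical truth. By Tarski's theorem, the new symbols of $\ddot{\mathbf Q}$ therefore cannot be eliminated at any cost.

Finite conservative extensions go back to Kleene [10] and Craig and Vaught [1]; see also [11]. The familiar ones can change proof lengths enormously. Both $\mathsf{ACA}_0$ and compositional truth with internal induction have non-elementary speed-up over **PA** [13, 6]. Enayat, Łełyk and Wcisło [3] translate proofs from several truth theories into **PA** in polynomial time, but those theories retain the infinite scheme.

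The closest earlier results are due to Hanf [8, 9] and Peretyat'kin [12]. Peretyat'kin's universal construction interprets any recursively enumerable theory without finite models in a finite theory, inducing a computable isomorphism of Lindenbaum algebras. The qualitative phenomenon, that finite axioms need not add expressive power, is thus theirs. We know of no polynomial bound for these constructions, either on formulas or on proofs. We obtain polynomial bounds by a direct construction that does not use their results.

The idea is to check the axioms of $T$ in a grid that short formulas cannot inspect. The relations of the grid are displayed a few at a time, at distant corners of a cube. Almost everywhere they are mixed with decoys showing every locally correct pattern. A short formula sees only these patterns, while a sufficiently long proof can compare the corners and recover the grid.

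Throughout, $T$ is recursively enumerable, has a finite signature, and proves that some sort has two elements. Our contributions are the following.

- We build a finite conservative extension $\widehat T$ of $T$ (Sections 3 and 4, Theorem 1).
- We eliminate its new symbols in polynomial time from all formulas whose free variables have old sorts. In particular, the decision problems of $T$ and $\widehat T$ are polynomial-time equivalent (Section 4.4, Theorem 2).
- When the axioms of $T$ can be listed in polynomial time, we translate proofs of old sentences between $T$ and $\widehat T$ in polynomial time (Section 5, Theorem 3).
- We derive all of this for **PA** and for structural induction over datatypes, together with induction for the whole extended language (Section 6).

## 2 Preliminaries

We use multi-sorted first-order logic with equality and nonempty sorts. The *rank* of a formula is its quantifier depth. Let $\Sigma$ be the finite signature of $T$. We assume that $T$ proves a sentence $\nu$ saying that a certain sort has two elements. A *bit* is a pair of that sort, read as 1 if its entries are equal. A *datum* is a tuple with two entries of each sort of $\Sigma$, which we treat as a single variable.

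We call $T$ *printable* if its axioms of length at most $k$ can be listed in time polynomial in $k$. In that case $\theta_k$ is their conjunction. Otherwise $\theta_k$ is the conjunction of the axioms enumerated within $k$ steps. In both cases the $\theta_k$ axiomatise $T$, and $\theta_k$ is computable in time polynomial in $k$.

Let **Ord** be the finite theory, on a new sort $\mathsf{num}$ with one relation $<$, of a discrete linear order with a least and no greatest element. A *ground* is a pair $(M,N)$ of a $\Sigma$-structure $M\models\nu$ and an order $N\models\mathbf{Ord}$. The initial segment $\omega$ of $N$ is its *standard* part. We count finite disjoint unions of definable sets of tuples as definable. A relation with an argument in such a union abbreviates finitely many relations.

Proofs are Hilbert-style, and their size is their number of symbols. As in [4], the only rule is modus ponens. The logical axioms are the generalisations of finitely many propositional schemes, of the equality axioms, and of

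$$\forall x\phi\to\phi[x\mapsto t],\qquad \forall x(\phi\to\psi)\to(\forall x\phi\to\forall x\psi),\qquad \phi\to\forall x\phi\quad(x\text{ not free in }\phi).$$

A family of formulas is *easy* in a theory if proofs can be constructed in time polynomial in the formula lengths and the size parameters ($k$, $m$, $n$, $L$ below). We use four standard facts.

**(F1)** Applying an interpretation to a fixed proof takes time polynomial in the size of the interpretation. So a fixed valid implication may be used with any definable sets and relations in place of its sorts and symbols.

**(F2)** For a definable function $f$, the iterate $f^{2^m}$ has a definition of size polynomial in $m$ [5, 13]. One writes $f^{2^{k+1}}(x)=y$ as
$$\exists z\,\forall x',y'\,\big((x',y')\in\{(x,z),(z,y)\}\to f^{2^k}(x')=y'\big),$$
and proves properties of the iterates for $k=0,\dots,m$ in turn. In **Ord** this defines $x+2^k$. If $\phi$ is preserved by successor, one proves in this way that $\phi(x)$ implies $\phi$ on $[x,x+2^k]$. Hence upward and downward induction on $[0,2^m]$ are easy for any formula. We also obtain the binary digits of numbers below $2^m$, and addition of such numbers to arbitrary ones, with easy recursion equations.

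**(F3)** A fixed true universal statement about $0,1,+,<$ is easy for numbers written with $m$ bits. Indeed, a finite automaton evaluates its matrix digit by digit, and one proves at each position that the state is among those reachable there.

**(F4)** There are a number $\kappa$ and a finite list of quantifier-free $\Sigma$-formulas, called *tests*, each with at most $\kappa$ arguments, with the following property. Over $\nu$, every $\Sigma$-formula is easily equivalent to a formula
$$Q_1e_1\dots Q_me_m\,(\alpha_1\wedge\dots\wedge\alpha_l),$$
computable in polynomial time, where the $\alpha_i$ are tests on the data $e_j$ and the free variables. To obtain it, pass to prenex form and add innermost existential variables for the values of the subterms and subformulas of the matrix, as in [16].

## 3 Evaluation grids

### 3.1 The machine

We use a deterministic, non-halting Turing machine with a one-way tape, started in square 0 of the blank tape. The *symbol* of a square includes the state when the head is there.

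Each square also has $\kappa$ registers, which hold a datum or the initial value $\bot$. At step $\ell\geq1$ the machine is offered a datum $e_\ell$. Besides its ordinary move, it may store $e_\ell$ in the scanned square, and may copy old register contents within and between the squares scanned before and after the step. It never inspects a register.

Each symbol *displays* a quantifier and a test on the registers of its square. The defaults are $\forall$ and $\top$, and a test involving $\bot$ counts as true. Let $Q_{\ell,i}$ and $\alpha_{\ell,i}(e_1,\dots,e_\ell)$ be displayed in square $i$ after $\ell$ steps. Put

$$\Psi^L_{L,i}=\alpha_{L,i},\qquad \Psi^L_{\ell,i}=\alpha_{\ell,i}\wedge Q_{\ell,i}\,e_{\ell+1}\,\Psi^L_{\ell+1,i}\quad(\ell<L),\qquad \Psi^L=\Psi^L_{0,0}.$$

**Lemma 1.** *The machine can be programmed so that, over $\nu$, the sentence $\Psi^L$ follows easily from $\theta_0,\dots,\theta_L$, and $\theta_k$ follows easily from $\Psi^{L(k)}$. Here $L(k)\geq 1$ is polynomially bounded and computable in time polynomial in $k$.*

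*Proof.* For $k=0,1,\dots$ the machine computes the normal form (F4) of $\theta_k$. For each quantifier in the prefix, it displays that quantifier in square 0, stores the next datum, and carries it to a square reserved for the variable. For each test, it carries copies of the arguments to square 0 and then displays the test there. At all other times square 0 displays the defaults. Let $L(k)$ be the time at which $\theta_k$ is finished.

Drop vacuous quantifiers and conjuncts $\top$ from $\Psi^L$, and move each block out of the scope of the earlier blocks, whose variables it does not use. What remains is the conjunction of the finished normal forms and of one more normal form with some tests omitted. Both claims follow. □

Next we slow the machine down exponentially. Call $t$ a *tick* if it is a power of two, and let $\ell(t)$ be the number of ticks in $[1,t]$. Row $t$ of the grid will show the machine after $\ell(t)$ steps.

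Row $t\geq1$ has a *marker* in column $\mu(t)=2t-2^{\lceil\log_2t\rceil}$. Then $\mu(t)\leq t$, with equality exactly at ticks. Moreover $\mu(1)=1$, and $\mu(t+1)$ is $2$ if $t$ is a tick and $\mu(t)+2$ otherwise.

The *control symbol* $\mathrm{ctl}(t,i)$ ranges over a finite set and records:

- the parities of $t$ and $i$, and whether $t$ is a tick;
- the marker bits and tape symbols of columns $i-2,\dots,i+2$ in row $t$;
- the *source* of each register of square $i$. At a tick this is the offered datum or the register from which step $\ell(t)$ fills it. In other rows it is the register itself.

The array $\mathrm{ctl}$ satisfies the following *control conditions*. Each concerns one position or two adjacent positions, and is first-order over the order.

1. Row 0 is even and shows the initial tape, no marker, no tick and trivial sources. Column 0 is even. In row $t$, columns outside $[0,t]$ are recorded as blank and unmarked.
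2. Horizontal neighbours agree on row parity, tick flag and the columns that both record, and differ in column parity. Vertical neighbours agree on column parity and differ in row parity.
3. The marker bit at $(t+1,i)$ is computed from $(t,i)$ by the rule for $\mu$.
4. At $(t,t)$ the tick flag equals the marker bit.
5. The tape symbol and sources at $(t+1,i)$ arise from $(t,i)$ by one machine step if $(t+1,i)$ is flagged as a tick, and by doing nothing otherwise.

For $t<s$, these conditions determine row $t+1$ on columns $0,\dots,s$ from row $t$. They fix first the marker, then the tick flag, and then everything else.

### 3.2 Grid axioms

Fix a ground and $s\geq1$ in $N$. A *record* consists of a row $t\leq s$, a column $i\leq s$, a control symbol, $\kappa$ register contents, and a value $e$ that is a datum or $\bot$.

The vocabulary $\Lambda$ has a relation $\mathsf{Dat}$ between elements and records. For $a,b\in\{0,1\}$ it has binary relations $\mathsf H_a,\mathsf V_b$ and unary relations $\mathsf{Root},\mathsf{Ok},\mathsf{Val},\mathsf{All}_b,\mathsf{Ex}_b$. If $\mathsf V_b(x,y)$, we call $x$ a *parent* of its *child* $y$. Components are taken with respect to the $\mathsf H_a$ and $\mathsf V_b$. An element is *null* if it occurs in no relation. Isomorphisms always fix the ground pointwise.

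**Definition 1** (Grid). *For standard $s$, the structure $A_s$ has the elements $(t,i,\bar e)$, where $t,i\leq s$ and $\bar e$ is a tuple of $\ell(t)$ data.*

- *The record of $(t,i,\bar e)$ contains $t$, $i$, $\mathrm{ctl}(t,i)$ and the registers of square $i$ after the machine has been offered $\bar e$. Its value $e$ is the last entry of $\bar e$ at ticks, and $\bot$ otherwise.*
- *$\mathsf H_a$ links $(t,i,\bar e)$ to $(t,i+1,\bar e)$ when $i$ has parity $a$.*
- *$\mathsf V_b$ links $(t,i,\bar e)$ to every $(t+1,i,\bar e')$ with $\bar e'$ equal to or extending $\bar e$, when $t$ has parity $b$.*
- *$\mathsf{Root}$ means $t=i=0$. $\mathsf{Ok}$ means that the displayed test holds. $\mathsf{Val}$ means $\Psi^{\ell(s)}_{\ell(t),i}(\bar e)$.*
- *Among the elements of row parity $b$, those with $t<s$ that display $\exists$ satisfy $\mathsf{Ex}_b$, and the others satisfy $\mathsf{All}_b$.*

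The *grid axioms*, with parameter $s$ and one instance for each $a$ and $b$, are as follows.

**(G1)** $\mathsf{Dat}$ assigns to each element at most one tuple, which is a record satisfying the one-position control conditions. Its value $e$ differs from $\bot$ exactly if the tick flag is set. Registers whose source is the offered datum equal $e$, and all registers in row 0 are $\bot$. $\mathsf{Root}$ holds exactly of the elements with $t=i=0$.

**(G2)** $\mathsf H_a$ is a bijection from the elements of column parity $a$ with $i<s$ to those of column parity $1-a$ with $i>0$. It raises $i$ by one, preserves $t$ and $e$, and respects the control conditions.

**(G3)** $\mathsf V_b$ leads from elements of row parity $b$ to elements in the next row and the same column, and respects the control conditions. Each element of row parity $1-b$ with $t>0$ has exactly one $\mathsf V_b$-parent. Each element of row parity $b$ with $t<s$ has $\mathsf V_b$-children. Their records agree except for $e$ and the registers filled from it, and each value of $e$ permitted by their tick flag occurs exactly once.

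**(G4)** If $\mathsf H_a(y,y')$, $\mathsf V_b(x,y)$ and $\mathsf V_b(x',y')$, then $\mathsf H_a(x,x')$. Each register of $y$ or $y'$ whose source lies in the column of $x$ or $x'$ has the value found there.

**(G5)** No element has two $\mathsf V_b$-parents, or both a $\mathsf V_b$-parent and a $\mathsf V_b$-child.

**(G6)** $\mathsf{Ok}$, $\mathsf{All}_b$ and $\mathsf{Ex}_b$ are determined by the record as in Definition 1. They and $\mathsf{Val}$ fail on elements without a record. $\mathsf{Root}$ implies $\mathsf{Val}$.

**(G7)** If $\mathsf{All}_b(x)$, then $\mathsf{Val}(x)$ holds iff $\mathsf{Ok}(x)$ holds and all $\mathsf V_b$-children of $x$ satisfy $\mathsf{Val}$. If $\mathsf{Ex}_b(x)$, the same holds with "some" in place of "all".

A structure satisfies one of these axioms iff all its components do, and a single null element satisfies them all. A *solution* is a model of the grid axioms with exactly one $\mathsf{Root}$ element.

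**Lemma 2.** *For standard $s$, a solution exists iff $M\models\Psi^{\ell(s)}$. The solutions are then exactly the copies of $A_s$ with any number of null elements added.*

*Proof.* By construction $A_s$ satisfies everything except possibly $\mathsf{Root}\to\mathsf{Val}$, which says $\Psi^{\ell(s)}$.

Conversely, take a solution. Elements without a record are null. By (G2), the others fall into horizontal paths through columns $0,\dots,s$, on which $t$ and $e$ are constant. Call these paths *lines*. By (G3) and (G4), the parents of a line with $t>0$ form a line. There is exactly one line with $t=0$, so the lines form a tree.

Induction on $t$ shows that the control symbols are $\mathrm{ctl}(t,i)$. By (G3), a line with $t<s$ therefore has one child line for each datum if $t+1$ is a tick, and a single child line otherwise. This identifies the elements with those of $A_s$. The registers agree by (G1), (G4) and induction on $t$. The unary relations agree by (G6), (G7) and downward induction on $t$. □

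### 3.3 Views and catalogues

We distribute $\Lambda$ over eight *views*. Let $X_0=\{\mathsf{Root}\}$, and let $X_1,\dots,X_7$ be

- the four sets $\{\mathsf{Root},\mathsf{Dat},\mathsf H_a,\mathsf V_b\}$;
- the two sets $\{\mathsf{Root},\mathsf V_b,\mathsf{Ok},\mathsf{Val},\mathsf{All}_b,\mathsf{Ex}_b\}$;
- the set consisting of $\mathsf{Dat}$ and all unary symbols.

Every grid axiom uses the symbols of a single view, and every symbol lies in at least two views. For nonempty $\tau\subseteq\{0,\dots,7\}$ put $X_\tau=\bigcap_{j\in\tau}X_j$, and put $X_\emptyset=\emptyset$. Let $\gamma_\tau(s)$ be the conjunction of the grid axioms whose symbols all lie in $X_\tau$. This conjunction is empty when $X_\tau\subseteq\{\mathsf{Root}\}$.

**Lemma 3** (Catalogues). *For every $\tau$ there is an $X_\tau$-structure $D_\tau(s)\models\gamma_\tau(s)$, defined in every ground by fixed formulas with parameter $s$. If the ground is countable and $N$ is nonstandard, every countable connected model of $\gamma_\tau(s)$ is isomorphic to a component of $D_\tau(s)$.*

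*Proof.* It suffices to give a definable family of structures that includes all these connected models up to isomorphism. Then $D_\tau(s)$ is the disjoint union of those members that satisfy $\gamma_\tau(s)$.

If $X_\tau$ contains no $\mathsf H_a$ or $\mathsf V_b$, a connected model is one element, described by its unary relations and at most one record.

Otherwise, suppose first that $\mathsf{Dat}\notin X_\tau$. Then $X_\tau$ consists of one $\mathsf V_b$ and unary symbols. By (G5), a connected model is a star with finitely many possible colours. As parameters take the colour of the centre and, for each colour, some $m\in N$, with leaves of that colour indexed by $[0,m)$. In a countable nonstandard $N$ these intervals have every cardinality up to $\aleph_0$.

In the remaining case $\{\mathsf{Root},\mathsf{Dat}\}\subseteq X_\tau\subseteq\{\mathsf{Root},\mathsf{Dat},\mathsf H_a,\mathsf V_b\}$. By (G1)–(G4), a connected model is a null element, or consists of one element or two $\mathsf H_a$-neighbours together with their $\mathsf V_b$-children, if any. Distinct elements have distinct records. The records determine the links, since $\mathsf H_a$ matches children with equal $e$. The record of one child determines those of its siblings. So at most four records describe the model, and we take these as parameters. □

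In particular, $D_\emptyset(s)$ is one null element. If $0\in\tau$, then $D_\tau(s)$ contains an isolated $\mathsf{Root}$ element.

## 4 Eliminable extension

### 4.1 Signature

A *point* is a tuple $p=(s,u,w)$ of elements of $N$, with $s\geq1$ and $u\in[0,s]^8$. A *step* changes $w$ or one $u_j$ by one. The distance between points with the same $s$ is the largest difference of their coordinates. Points with different $s$ are infinitely far apart. We write $\mathrm{Box}(p,r)$ for the set of points within distance $r$ of $p$. A point is *at corner $j$* if $u_j=s$ and all other $u_k$ are 0.

Put $\tau(p)=\{j\mid u_j>0\}$ if some $u_j$ equals $s$, and $\tau(p)=\emptyset$ otherwise. A symbol $R\in\Lambda$ is *visible* on the set
$$\mathrm{Vis}(R)=\{p\mid R\in X_{\tau(p)}\}.$$
Thus exactly $X_j$ is visible at corner $j$. Wherever $u_j>0$, only symbols of $X_j$ are visible.

A *name* is a tuple $\delta=(s,\tau,c,o)$ with $\tau\neq\{0\}$, $c\in N$ and $o\in D_\tau(s)$. Its *family* is $(s,\tau,c)$. Names denote decoys, and a decoy reveals its name on the set
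$$\mathrm{Lab}(\delta)=\{(s,u,w)\mid w\geq c,\text{ or }u_j=0\text{ for some }j\in\tau\}.$$

**Definition 2** (Extended signature). *The signature $\widehat\Sigma$ adds to $\Sigma$ the sort $\mathsf{num}$ with $<$, and a sort $\mathsf{cell}$. It has the relations of $\Lambda$ on cells, a binary relation $\mathsf{Step}$ on cells, and relations "$x$ lies over the point $p$" and "$x$ carries the name $\delta$".*

The cells over $p$ form the *fibre* over $p$. A cell is *unlabelled* if it carries no name.

### 4.2 Axiomatisation

The finite theory $\widehat T$ consists of the following axioms.

**(U1)** $\nu$ and **Ord**.

**(U2)** Each cell lies over exactly one tuple, which is a point. $\mathsf{Step}$ is symmetric and links only cells over points one step apart. It is a bijection between any two such fibres. Steps in different coordinates commute.

**(U3)** A cell carries $\delta$ only if $\delta$ is a name and the cell lies over $\mathrm{Lab}(\delta)$. Over each point of $\mathrm{Lab}(\delta)$ exactly one cell carries $\delta$, and steps within $\mathrm{Lab}(\delta)$ preserve carrying $\delta$. No cell carries two names.

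**(U4)** Each $R\in\Lambda$ holds only within single fibres over $\mathrm{Vis}(R)$, and is preserved by steps within $\mathrm{Vis}(R)$.

**(U5)** Let $\delta$ have family $(s,\tau,c)$. Over a point of $\mathrm{Vis}(R)\cap\mathrm{Lab}(\delta)$, the cells carrying names of this family satisfy $R$ exactly as in $D_\tau(s)$, where $R$ is empty if $R\notin X_\tau$. The relation $R$ links none of them to any other cell.

**(U6)** The unlabelled cells over $p=(s,u,w)$ satisfy $\gamma_{\tau(p)}(s)$.

**(U7)** Over each point at corner 0, exactly one unlabelled cell satisfies $\mathsf{Root}$.

We state existence and uniqueness separately. Apart from (U6) and the existence of the cells required in (U2), (U3) and (U7), all axioms are then universal in their cell variables.

### 4.3 Consistency and conservativeness

A *galaxy* is a maximal set of points at pairwise finite distance.

**Lemma 4** (Sheets). *In a model of $\widehat T$, let $\Gamma$ be a galaxy, or the cube of all points $(s,u,0)$ for one standard $s$. The cells over $\Gamma$ split into $\mathsf{Step}$-connected sheets, each with one cell over each point. Every $R\in\Lambda$ visible somewhere in $\Gamma$ induces a well-defined relation on sheets. Moreover:*

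*(a) Each name $\delta$ with $\mathrm{Lab}(\delta)\cap\Gamma\neq\emptyset$ is carried by exactly one sheet, and no sheet carries two names.*

*(b) For $R$ visible somewhere in $\Gamma$, the sheets of a family satisfy $R$ as in their catalogue, and $R$ links them to no other sheets.*

*(c) If $\Gamma$ has a point at corner 0, exactly one nameless sheet satisfies $\mathsf{Root}$. We call it the root sheet.*

*(d) If $s$ is standard, the nameless sheets form a solution.*

*Proof.* The set $\Gamma$ is a product of integer intervals. Two paths in it with the same ends differ by commuting and cancelling steps, so (U2) gives the sheets. Two points of $\mathrm{Vis}(R)\cap\Gamma$ are joined within that set through their coordinatewise maximum. By (U4), $R$ is therefore well defined on sheets.

(a) The set $\mathrm{Lab}(\delta)$ is closed under lowering $u$ and raising $w$. Any two points of $\Gamma$ reach a common point of $\Gamma$ by such moves. Hence each $\mathrm{Lab}(\delta)\cap\Gamma$ is connected, and any two nonempty sets of this form intersect. Now apply (U3).

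(b) By (U5), it suffices to show that $\Gamma$ meets $\mathrm{Vis}(R)\cap\mathrm{Lab}(\delta)$ whenever it meets both sets. Start at a point of $\mathrm{Vis}(R)\cap\Gamma$. If $w\geq c$ somewhere in $\Gamma$, raise $w$. Otherwise $u_j=0$ somewhere in $\Gamma$ for some $j\in\tau$. If $s$ is nonstandard, the coordinate equal to $s$ is not $u_j$, and setting $u_j=0$ keeps $R$ visible. If $s$ is standard, move to a corner $k\neq j$ with $R\in X_k$, which exists because $R$ lies in two views.

(c) Take the cell given by (U7). A name on its sheet would have $\tau\subseteq\{0\}$, hence $\tau=\emptyset$. By (b) the sheet would then be null. So the sheet is nameless, and uniqueness follows from (U7).

(d) By (b), the nameless sheets give a union of components of the unlabelled cells at each corner $j$. They therefore satisfy $\gamma_{\{j\}}(s)$ for every $j$. Together with (c), this makes them a solution. □

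**Theorem 1** (Conservativeness). *The $\Sigma$-reducts of the models of $\widehat T$ are exactly the models of $T$.*

*Proof.* A model of $\widehat T$ satisfies every $\Psi^{\ell(s)}$ with $s$ standard, by Lemmas 4(d) and 2. By Lemma 1 it satisfies $T$.

Conversely, let $M\models T$ and $N=\omega$. The cells over $p=(s,u,w)$ are the pairs $(p,\xi)$, where $\xi$ is an element of $A_s$ or a name with first entry $s$. Steps keep $\xi$ fixed. The cell $(p,\delta)$ carries $\delta$ iff $p\in\mathrm{Lab}(\delta)$. The symbols visible at $p$ are interpreted as in the disjoint union of $A_s$ and one catalogue for each family. Then (U1)–(U5) hold.

The unlabelled cells over $p$ consist of $A_s$ and of whole families with $\tau\subseteq\{j\mid u_j>0\}$. Such a family is null if $\tau=\emptyset$, and otherwise $X_{\tau(p)}\subseteq X_\tau$. So (U6) follows from Lemmas 2 and 3. At corner 0 the only unlabelled families are null, which gives (U7). □

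### 4.4 Elimination

**Theorem 2** (Polynomial-time elimination). *There is a polynomial-time algorithm that, given a $\widehat\Sigma$-formula $\phi(\bar x)$ whose free variables have sorts of $\Sigma$, returns a $\Sigma$-formula $\phi^*(\bar x)$ with*
$$\widehat T\vdash\forall\bar x\,(\phi\leftrightarrow\phi^*).$$

Fix $n\geq1$, and put $r=2^n$ and $B=16r^2$. Over any ground, define a structure $E$ as in the proof of Theorem 1, with one change: for $s>B$, replace $A_s$ by a single element $*$ that satisfies only $\mathsf{Root}$.

The structure $E$ is defined in the ground by formulas computable in time polynomial in $n$. Indeed, the elements of $A_s$ for $s\leq B$ involve at most $\ell(B)=2n+5$ data. Their records are given by binary arithmetic and a table of the first $\ell(B)$ machine steps. The relation $\mathsf{Val}$ is given by the formulas $\Psi^L_{\ell,i}$ with $L\leq\ell(B)$, which are trivial for $i>\ell(B)$.

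Now let $W\models\widehat T$ be countable, with $N$ nonstandard. The *depth* of a cell over $p=(s,u,w)$ is the minimum of $B$ and the following value:

- the distance from $p$ to $\mathrm{Lab}(\delta)$, if its sheet has the name $\delta$;
- $0$, if $s\leq B$ and its sheet belongs to the copy of $A_s$;
- the distance from $p$ to corner 0, if $s>B$ and its sheet is a root sheet;
- $\infty$ otherwise.

Depth in $E$ is defined likewise, with $*$ in the role of the root sheet.

By Lemmas 2 and 4, the cells of depth less than $B$ in $W$ and in $E$ form isomorphic structures, with depth preserved. To see this, note that a point at distance less than $B$ from $\mathrm{Lab}(\delta)$ or from corner 0 lies in a galaxy having the corresponding sheet. Also, for $s>B$, a root-sheet cell of depth less than $B$ has $u_0>0$, so only $\mathsf{Root}$ can be visible there.

Call cells *adjacent* if $\mathsf{Step}$, $\mathsf H_a$ or $\mathsf V_b$ links them. Distances and balls among cells refer to this graph. Adjacent cells differ in depth by at most one. This is clear along a sheet. Any other link stays within a family, stays within $A_s$ for $s\leq B$, or joins nameless sheets with $s>B$. In the last case $u_0=0$, so both depths are $B$.

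**Lemma 5** (Replacement). *Let $r<K\leq4rn$. For every cell $x$ of $W$ of depth greater than $K$, there are a cell $y$ of depth $K$ and an isomorphism between their $r$-balls that sends $x$ to $y$.*

*Proof.* Let $x$ lie over $p=(s,u,w)$. We find two sets of sheets, the first containing the sheet of $x$ and the second having depth $K$ at $p$. Over $\mathrm{Box}(p,r)$ they will be unlabelled, closed under visible links, and isomorphic. The isomorphism then restricts to the required balls.

*Case 1: the sheet has a name $(s,\tau,c,o)$.* Then $c>w+K$, and $u_j>K$ for all $j\in\tau$. Use its family and the family $(s,\tau,w+K)$.

*Case 2: the sheet is nameless and occurs in no relation of $\Lambda$ over the box.* Use this sheet and the null family $(s,\emptyset,w+K)$. This covers all nameless sheets of positive depth with $s\leq B$.

*Case 3: otherwise.* Now $s>B$ and some symbol is visible in the box, so $u_k\geq s-r>K$ for some $k$. Let $\tau=\{j\mid u_j>K\}$. These coordinates stay positive in the box, so every symbol visible there lies in $X_\tau$. Obtain $p'$ from $p$ by setting $u_k=s$, and $u_j=0$ for all $j\notin\tau$. Then $p'$ is within distance $K$ of $p$, and $\tau(p')=\tau$.

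If $\tau=\{0\}$, then $p'$ is at corner 0, and the sheet must satisfy $\mathsf{Root}$ because Case 2 fails. It is then the root sheet, so $x$ has depth at most $K$, a contradiction. Hence $\tau\neq\{0\}$.

The $X_\tau$-component of the sheet consists of nameless sheets, by Lemma 4(b). It satisfies $\gamma_\tau(s)$, by (U6) at $p'$. By Lemmas 3 and 4(b), it is isomorphic to a component of the family $(s,\tau,w+K)$. This family has depth $K$ at $p$, and is unlabelled over the box since $K>r$. □

The next lemma is a form of Hanf–Gaifman locality [8, 7].

**Lemma 6** (Swapping). *Let $x,y$ be cells at distance greater than $2r+1$, with an isomorphism between their $r$-balls that sends $x$ to $y$. Let $\bar z$ consist of ground elements and of cells at distance greater than $r$ from both. Then $\bar zx$ and $\bar zy$ satisfy the same formulas of rank at most $n$.*

*Proof.* Let $d(z)$ be the distance from a cell $z$ to $\{x,y\}$. For $\rho\leq r$, let $f_\rho$ exchange the two $\rho$-balls by the isomorphism and fix everything else. This is an involution preserving $d$. We show by induction on $k$:

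> If $\rho+2^k\leq r$ and no cell in $\bar v$ has $d$-value in $(\rho,\rho+2^k]$, then $\bar v$ and $f_\rho\bar v$ satisfy the same formulas of rank at most $k$.

For $k=0$, a moved cell and a fixed cell are neither equal nor adjacent, before or after the exchange. There are also no links between the two balls. So atomic formulas are preserved.

For $k>0$, a witness $v$ avoids one half of the interval. Let $\rho'$ be the lower end of that half. Then $f_{\rho'}\bar v=f_\rho\bar v$, and the induction hypothesis makes $f_{\rho'}v$ a witness on the other side. The converse is symmetric.

The lemma is the case $\rho=0$, $k=n$. □

*Proof of Theorem 2.* Let $n$ be the length of $\phi$. Suppose $i<n$, the cells in $\bar z$ have depth at most $4ri$, and $x$ has depth greater than $4r(i+1)$. Apply Lemma 5 with $K=4ri+r+1$ to obtain $y$. Comparing depths shows that $x$ and $y$ are more than $3r-1\geq2r+1$ apart, and that both are more than $r$ away from the cells in $\bar z$. By Lemma 6, $y$ can replace $x$ as a witness.

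By induction on subformulas, we may therefore restrict each cell quantifier nested inside $i$ other cell quantifiers to depth at most $4r(i+1)$. This does not change the truth value of $\phi$ in $W$. Since $4rn<B$, the restricted formula can be evaluated in $E$. Substituting the definitions of $E$ and of depth gives, in polynomial time, a formula $\chi(\bar x)$ of the ground that is equivalent to $\phi$ in $W$ and does not depend on $W$.

Let $m$ be the rank of $\chi$. No relation connects $M$ with $N$. By the usual game for discrete orders [5], recalled at the end of Section 5.2, we may replace $N$ by $\omega$ and bound each $\mathsf{num}$ quantifier nested inside $i$ others by $(i+1)2^m$. Writing these numbers with $O(m)$ bits gives a $\Sigma$-formula $\phi^*$.

Every model of $\widehat T$ is elementarily equivalent to a countable one with nonstandard $N$. Hence $\forall\bar x(\phi\leftrightarrow\phi^*)$ holds in all models of $\widehat T$. □

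**Corollary 1.** *A sentence $\phi$ is provable in $\widehat T$ iff $\phi^*$ is provable in $T$. The inclusion of languages and the map $\phi\mapsto\phi^*$ induce mutually inverse isomorphisms of the Lindenbaum algebras. In particular, the two decision problems are polynomial-time many-one equivalent, and $\widehat T$ is complete iff $T$ is.* □

## 5 Proof translations

**Theorem 3.** *If $T$ is printable, then proofs of $\Sigma$-sentences can be translated from $T$ to $\widehat T$, and from $\widehat T$ to $T$, in polynomial time.*

### 5.1 Into the extension

It suffices to show that $\theta_k$ is easy in $\widehat T$. Put $L=L(k)$ and $s=2^{L-1}$, so that $\ell(s)=L\leq s$. By Lemma 1, we need an easy proof of $\Psi^L$.

Work over the cube of points $(s,u,0)$. Let $\mathrm{down}_j$ move a cell one step by lowering $u_j$, and fix it if $u_j=0$. These maps commute. Let $\pi$ be the composite of the eight iterates $\mathrm{down}_j^{\,s}$. By (F2), it is easy that each iterate commutes with all the maps $\mathrm{down}_k$, sets its own coordinate to 0, and maps fibres bijectively onto fibres. Hence $\pi$ is invariant under steps and maps each fibre bijectively onto the fibre over $u=0$. This defines the sheets.

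The rest of the proof of Lemma 4 for the cube is a fixed argument with a fixed number of inductions, each along one coordinate in $[0,s]$. By (F1) and (F2), it is easy that the nameless sheets form a solution.

In this solution, induction on $t$ shows that every element at position $(t,i)$ has control symbol $\mathrm{ctl}(t,i)$. Inner inductions on $i$ propagate the parities and the tick flag. Here $\mathrm{ctl}$ is defined by the machine table and binary arithmetic, and its control conditions are easy by inspection of the table and (F3).

Let $\Phi_\ell(t)$ be the following statement.

> For all data $e_1,\dots,e_\ell$, and all consecutive horizontal neighbours $x_0,\dots,x_L$ in columns $0,\dots,L$ of row $t$: if their registers are those of the machine after it has been offered $\bar e$, then $\mathsf{Val}(x_0)\to\Psi^L_{\ell,0}(\bar e)$.

Axioms (G6) and (G7) give $\Phi_L(s)$. For $t<s$, the children of $x_0,\dots,x_L$ with a given value $e$ are again consecutive neighbours. They have the correct registers by (G1)–(G4), since the head stays in $[0,L]$. So (G6) and (G7) give
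$$\Phi_{\ell(t+1)}(t+1)\to\Phi_{\ell(t)}(t).$$
One downward induction for each value of $\ell$ yields $\Phi_0(0)$. Applied to the root, this is $\Psi^L$.

### 5.2 Back to the base theory

We remove the two new sorts one after the other. Both steps use a proof-theoretic version of the quantifier bounding of Ferrante and Rackoff [5].

Suppose that one new sort and some new relations are interpreted in a theory $S$, with equality interpreted by a congruence. Let $C_0\subseteq\dots\subseteq C_{3n}$ be nonempty definable subsets of the new sort. For $k\leq n$, let $\sim_k$ be a definable relation between its tuples of length at most $n$. Assume that all definitions are computable in time polynomial in $n$, and that these properties and the following ones are easy in $S$.

1. Each $\sim_k$ is reflexive and symmetric, passes to subtuples, and preserves atomic formulas when the variables of other sorts are fixed.
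2. If $h<3n$, $\bar z\sim_{k+1}\bar z'$, and $\bar z,\bar z',z$ lie in $C_h$, then $\bar zz\sim_k\bar z'z'$ for some $z'\in C_{h+1}$.
3. If $h<3n$, $\bar z$ lies in $C_h$, and $z\in C_{3n}$, then $\bar zz\sim_k\bar zz'$ for some $z'\in C_{h+1}$.

Define $\phi^h$ by interpreting the atoms and putting $(\forall z\,\psi)^h=\forall z\in C_{h+1}\,\psi^{h+1}$ for the new sort, and dually for $\exists$. The translation commutes with the connectives and with all other quantifiers.

**Lemma 7.** *Under these assumptions, a proof of size at most $n$ of a sentence $\phi$ from sentences $\beta_i$ can be turned, in polynomial time, into a proof of $\phi^0$ from $S$ and the $\beta_i^0$.*

*Proof.* Let $\psi$ be a subformula in the proof, of rank at most $k\leq n$, and let $h,h'\leq3n-2k$. By induction on $\psi$ we derive
$$\bar z\in C_h\ \wedge\ \bar z'\in C_{h'}\ \wedge\ \bar z\sim_k\bar z'\ \to\ \big(\psi^h(\bar z)\leftrightarrow\psi^{h'}(\bar z')\big).\tag{1}$$

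The only case needing an argument is $\psi=\exists z\,\chi$ with $z$ of the new sort. Take a witness $z\in C_{h+1}$, and put $g=\max(h,h')+1$. Property 2 and the induction hypothesis give $z'\in C_{g+1}$ with $\chi^{g+1}(\bar z',z')$. This is permitted because $g+1\leq3n-2(k-1)$. Property 3 and the induction hypothesis then give $z''\in C_{h'+1}$ with $\chi^{h'+1}(\bar z',z'')$. The converse is symmetric. There are polynomially many statements (1), and each follows easily from earlier ones.

Now translate every line at level 0, assuming that its free variables of the new sort lie in $C_0$. Modus ponens is preserved. For a logical axiom, strip the generalising quantifiers. We must then prove its body at some level $h\leq n$, for variables in $C_h$. The propositional, distribution and equality axioms are immediate, as are the quantifier axioms for old sorts. Instantiation and vacuous quantification for the new sort need only $\psi^h\leftrightarrow\psi^{h+1}$ on $C_h$, which is a case of (1). Finally, the assumptions on free variables are discharged because $C_0$ is nonempty. □

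**Removing the cells.** Take a $\widehat T$-proof of size $n$ of a $\Sigma$-sentence. Let $S=T+\mathbf{Ord}$, and interpret the cells by the structure $E$ of Section 4.4. Let $\lambda(x)$ be the depth of $x$ if $x$ has the form $(p,*)$, and 0 otherwise. Put
$$C_h=\{x\mid\lambda(x)\leq4rh\}.$$

Define $\bar z\sim_k\bar z'$ to hold if $\bar z=\bar z'$, or if there are a point $p$, second components $\xi,\eta$ of cells over $p$, and $\rho\leq r-2^k$ such that:

- over $\mathrm{Box}(p,r)$, both $\xi$ and $\eta$ are unlabelled, they agree on $\mathsf{Root}$, and they occur in no other relation of $\Lambda$;
- no entry of $\bar z$ on $\xi$ or $\eta$ lies over a point whose distance from $p$ is in $(\rho,\rho+2^k]$;
- $\bar z'$ arises from $\bar z$ by exchanging $\xi$ and $\eta$ over $\mathrm{Box}(p,\rho)$.

Property 1 holds because the gap prevents any link between a moved and a fixed entry.

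For property 2, take $z'=z$ if $\bar z=\bar z'$. Otherwise choose a half of the gap that $z$ avoids, and exchange up to its lower end, as in Lemma 6. Suppose this moves $z$ onto $*$. Then some moved entry of $\bar z$ or $\bar z'$ also lies on $*$ over the box. Hence $\lambda(z')\leq4rh+2r$, as required.

For property 3, take $z'=z$ if $z\in C_{h+1}$. Otherwise $z=(p,*)$, where the distance from $p=(s,u,w)$ to corner 0 lies in $(4r(h+1),12rn]$. Then $u_0>r$, so only $\mathsf{Root}$ can be visible in the box. Choose $c$ greater than $w+r$ and greater than the thresholds of all names occurring in $\bar z$.

- If $u_j>r$ for some $j\neq0$, let $\eta$ name the $\mathsf{Root}$ element of the family $(s,\{0,j\},c)$.
- Otherwise $s-u_0>4r$, and nothing is visible in the box. Let $\eta$ name the element of the family $(s,\emptyset,c)$.

No entry of $\bar z$ lies on $\eta$, and those on $*$ lie outside the box. So $\xi=*$, $\rho=0$ and $z'=(p,\eta)$ work. For each $h$, $k$ and pair of entries, these verifications are fixed arguments about bounded distances. They are easy by (F1) and (F2).

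It remains to prove the translated axioms of $\widehat T$. First, it is easy in $S$ that $A_s$ is a solution for all $1\leq s\leq B$. Split into polynomially many cases according to $\ell(s)$, $\ell(t)$, $\min(i,\ell(B)+3)$, and whether $t$ and $t+1$ are ticks. In each case the tape symbols, sources and register contents are explicit. Markers and parities are handled by (F3), and (G7) follows from the recursion defining $\Psi$. Finally, $\mathsf{Root}\to\mathsf{Val}$ follows from $\theta_0,\dots,\theta_{\ell(B)}$ by Lemma 1.

By (F1), the verification in Theorem 1 now shows easily that $E$ satisfies (U1)–(U5) and (U7). It also gives (U6) in each fibre, provided that the cell $(p,*)$ is omitted when $s>B$.

These facts survive the translation. Universal cell quantifiers may be restricted freely. The cells required by (U3) and (U7) lie in $C_0$. The $\mathsf{Step}$-neighbours of a cell in $C_h$ lie in $C_{h+1}$. For (U6) with $s>B$ there are two possibilities. Either $(p,*)\notin C_{3n}$, and no quantifier sees this cell, or $u_0>0$, and $\gamma_{\tau(p)}$ is the empty conjunction.

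Lemma 7 therefore gives a proof of the same $\Sigma$-sentence from $T+\mathbf{Ord}$.

**Removing the numbers.** Let $n$ now be the size of this new proof, and let $S=T$. Interpret $\mathsf{num}$ by strings of $2n+2$ bits, and put $C_h=[0,h2^n]$. Adjoin the entry 0 to every tuple. Let $\bar z\sim_k\bar z'$ mean that corresponding differences of entries agree after truncation to $[-2^k,2^k]$.

Property 1 is clear. For property 3, take $z'=\min(z,\max\bar z+2^n)$. For property 2, if $|z-z_i|<2^k$ for some $i$, take $z'=z_i'+(z-z_i)$. Otherwise let $z_i$ be the greatest entry below $z$, and take $z'=z_i'+2^k$. In the latter case, every entry above $z$ exceeds $z_i$ by at least $2^{k+1}$, so its counterpart exceeds $z'$ by at least $2^k$.

After a case distinction on $i$, each required comparison involves a bounded number of entries, and is easy by (F3). The translated axioms of **Ord** are easy as well, with witnesses $0$, $x+1$ and $x-1$. The translation leaves $\Sigma$-sentences unchanged, so Lemma 7 yields a proof from $T$. This proves Theorem 3. □

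## 6 Induction by elimination

### 6.1 Natural numbers

The induction scheme is not printable, but it can be compressed to a printable subset.

**Theorem 4.** *There is a finite multi-sorted theory $U$ such that:*

1. *the arithmetical reducts of its models are exactly the models of $\mathbf{PA}$;*
2. *every formula whose free variables range over the natural numbers is equivalent in $U$ to an arithmetical formula computable in polynomial time;*
3. *proofs of arithmetical sentences can be translated between $\mathbf{PA}$ and $U$, in both directions, in polynomial time;*
4. *$U$ proves induction on the natural numbers for every formula of its own language, with parameters of all sorts.*

*Proof.* Let $m\geq n$ be a polynomial bound on the number of quantifiers in the normal form (F4) of a formula of length at most $n$. Put
$$\Omega_n(x,\bar y,\bar q)=\forall e_1\exists e_2\dots\forall e_{2m-1}\exists e_{2m}\bigwedge_\alpha(q_\alpha=1\to\alpha).$$
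Here $\bar y$ has $n$ variables of each sort, the $q_\alpha$ are bits, and $\alpha$ ranges over all tests on $x,\bar y,\bar e$. Tests have bounded arity, so $\Omega_n$ is computable in polynomial time.

Every $\phi(x,\bar y)$ of length at most $n$ is easily equivalent to $\Omega_n$ for suitable values of the bits. Thus induction for $\phi$ follows easily from induction for $\Omega_n$ with parameters $\bar y,\bar q$.

Let $T$ consist of the finitely many other axioms of **PA** and the induction axioms for the $\Omega_n$. This is a printable subset of **PA** in which all axioms of **PA** are easy. For $U=\widehat T$, Theorems 1–3 give the first three claims.

For the fourth, let $\phi(x,\bar z)$ be any formula of the language of $U$, and let $P(\bar z)$ be its induction premise. The formula
$$\psi(x)=\forall\bar z\,\big(P(\bar z)\to\phi(x,\bar z)\big)$$
satisfies its own induction premise by logic alone. Its only free variable is $x$, so it is equivalent in $U$ to the arithmetical formula $\psi^*$. Induction for $\psi^*$ gives $\forall x\,\psi$, which is induction for $\phi$. □

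New sorts cannot be avoided here. By Ryll-Nardzewski's theorem [14], no consistent finite extension of **PA** whose only sort is the natural numbers proves induction for its whole language.

### 6.2 Arbitrary datatypes

**Theorem 5.** *Let a theory in a finite signature consist of finitely many axioms and the structural induction schemes, with parameters, of finitely many datatypes. Suppose it proves that some sort has two elements. Then Theorem 4 holds for this theory, with its sorts, formulas and induction schemes in place of the arithmetical ones.*

*Proof.* Use one sequence $\Omega_n$ for each datatype, with $x$ of that sort. Each instance of structural induction again follows easily from an instance for some $\Omega_n$. The formula $\psi$ satisfies the induction case of each constructor by logic alone, so the rest of the proof is unchanged. □

## 7 Conclusion

Every recursively enumerable theory in a finite signature, which proves that some sort has two elements, has a finite conservative extension whose new symbols can be eliminated in polynomial time from formulas with free variables of the old sorts. For printable theories, and for the inductive theories of Section 6, one extension preserves both expressive power and proof size up to a polynomial. For **PA** it also proves induction for all of its own formulas.

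Our proof bounds concern Hilbert-style proofs of old sentences. We do not claim short proofs of the equivalences $\phi\leftrightarrow\phi^*$, and we have not run theorem provers on the encoding. Whether similar guarantees hold for resolution or superposition is left open.
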